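\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Exponential Convergence for Formations\\
with a Time-Varying Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Huang, Yu and Wu
for planar formations whose shape is prescribed and whose scale is adjusted
online. The proof differentiates the orthogonality relation that defines the
scale, and needs no rank analysis of the gain matrix. One directional
derivative gives local exponential stability for any number of agents,
provided that the desired shape is minimally and infinitesimally rigid. For
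three agents, a second one leads to exponential convergence from every
non-collinear initial position, with an explicit positive lower bound on the
final scale. This global statement concerns the cost-minimizing scale, that is,
the original law with one misprinted sign corrected.
\end{abstract}

\section{Introduction}

In tasks such as bearing-only localization, a team of agents needs the right
shape but no particular size. Most distance-based controllers fix both. For
these controllers local convergence is well understood
\cite{Krick,Sun,Theran}, and triangular formations are known to converge from
all non-collinear initial positions \cite{Cao}. The size can be left free by
prescribing angles \cite{Kwon} or by minimizing a distortion energy
\cite{CaoXie}.

Huang, Yu and Wu \cite{HYW} free the size in another way. At each instant they
choose the scale that minimizes a running cost, and feed it back through a
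state-dependent gain matrix $M$. Their main result is that the formation
converges exponentially to the desired shape, from any non-collinear position
for three agents (Theorem 5.2 there) and from nearby positions for more agents
(Theorem 5.3 there). Their proof locates the singularities of $M$ by row
reduction, applies the invariance principle, and takes the rate from the
smallest eigenvalue of a matrix built from $M$. For more than three agents the
corresponding rank statement is asserted by analogy. We know of no other
approach to this law. All our comments refer to the arXiv version; we have not
compared the journal version \cite{HYWj}.

However, $M$ is singular precisely at the desired shape, so that eigenvalue
tends to zero and does not supply a rate. The argument also leaves open whether
a triangle can flatten or shrink to a point as $t\to\infty$. The results quoted
above do not settle these questions, since they concern other control laws.

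This paper proves both theorems from one formula, \eqref{eq:key} below, without
studying $M$. Evaluated in the direction of the shape error, the formula gives
local exponential stability in a few lines, for three agents and for more
alike. Evaluated in the direction of the desired shape, it shows that a triangle
cannot collapse.

The control law, the function $V$ and the orthogonality relation are taken from
\cite{HYW}. Passing from a gradient inequality to exponential decay and finite
path length is the classical method of Polyak and \L ojasiewicz
\cite{Polyak,Loj}. The same trapping argument, and the least-norm lift of an
edge error, appear for fixed target distances in \cite{Theran}. The use of a
linear differential equation for the area of a triangle follows \cite{Cao}. Our
monotone quantity $P$ is the quotient in the Neuberg--Pedoe inequality
\cite{Pedoe}; we have not seen its monotonicity along this flow noted before.

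The paper is organized as follows. Section 2 fixes the notation. Section 3
describes the cost and the control law and derives the basic formula. Section 4
proves convergence, first for three agents and then for more. Section 5 gives an
example concerning the cost comparison in \cite{HYW}, and Section 6 concludes.

\section{Preliminary}

Let $G$ be a graph with $n\ge3$ vertices and $2n-3$ edges. A \emph{realization}
$z=(z_1,\dots,z_n)\in\mathbb R^{2n}$ has edge vectors $e_i\in\mathbb R^2$. They
depend linearly on $z$, so convergence of $z$ implies convergence in the edge
space. The rigidity function $r$, the rigidity matrix $R$ and its Gram matrix
$K$ are
\[
 r_i=\tfrac12\|e_i\|^2,\qquad R=\partial r/\partial z,\qquad K=RR^T .
\]
The desired shape is that of a realization $z_d$. Its vector of squared edge
lengths is denoted by $b$ (it is $\bar S$ in \cite{HYW}). Throughout we make the
rank assumption of \cite[Section 4]{HYW}, which says that $z_d$ is minimally and
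infinitesimally rigid.

\begin{assum}\label{as:rank}
$\operatorname{rank}R(z_d)=2n-3$.
\end{assum}

For $n=3$ this means that $z_d$ is non-collinear. A \emph{candidate} is a
realization similar to $z_d$, that is, one whose pairwise distances are a common
positive multiple of those of $z_d$. At a candidate, $K$ is invertible and $r$
is a positive multiple of $b$.

We use one standard fact from rigidity theory, and only to identify the limit
when $n>3$.

\begin{lem}[\cite{AR}]\label{lem:rigid}
If $\operatorname{rank}R(z^*)=2n-3$, then every $z$ sufficiently close to $z^*$
with $r(z)=r(z^*)$ is congruent to $z^*$.
\end{lem}

For triangles, write $\one=(1,1,1)^T$ and, for $x,y\in\mathbb R^3$,
\[
 [x]=x_1+x_2+x_3,\qquad \langle x,y\rangle=[x][y]-2x^Ty .
\]
Heron's formula says that $\sqrt{\langle r,r\rangle}$ is twice the area. This
and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:norms}
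 \|r\|^2\le\tfrac12[r]^2,\qquad \|b\|^2<\tfrac12[b]^2,\qquad
 [x]^2\le3\|x\|^2\quad(x\in\mathbb R^3).
\end{equation}
By the cosine law, $K_{ii}=4r_i$ and $K_{ij}=r_i+r_j-r_k$ for
$\{i,j,k\}=\{1,2,3\}$. Equivalently,
\begin{equation}\label{eq:K}
 K=[r](I-\one\one^T)+2r\one^T+2\one r^T,
 \qquad\text{and in particular}\quad K\one=6r .
\end{equation}

\section{Cost function and control law}

The running cost of a realization at scale $\Theta$ is
$L(z,\Theta)=\|R^T(r-\Theta b)\|^2$. On the set where $r\neq0$, define
\[
 q=Kb,\quad s_N=r^Tq,\quad s_D=b^Tq,\quad s=\frac{s_N}{s_D},\quad
 \eps=r-sb,\quad V=\tfrac12\|\eps\|^2 .
\]
Here $s_D=\|R^Tb\|^2$ is positive, because $z^TR^Tb=2r^Tb>0$. The shape error
$\eps$ vanishes exactly when $r$ is a multiple of $b$, and it satisfies
\begin{equation}\label{eq:orth}
 q^T\eps=0 .
\end{equation}
It follows that
\begin{equation}\label{eq:pyth}
 L(z,\Theta)=L(z,s)+s_D(\Theta-s)^2 .
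\end{equation}
Thus $s$ is the solution of $\partial L/\partial\Theta=0$, which is how
\cite{HYW} defines the time-varying scale.

For three agents, \eqref{eq:K} gives $q=Dr$ with the constant matrix
\begin{equation}\label{eq:D}
 D_{ii}=4b_i+b_j+b_k,\qquad D_{ij}=b_j-b_k .
\end{equation}
(The term $4b_i$ is printed with a minus sign in \cite{HYW}; see
Remark~\ref{rem:sign}.) The control law of \cite{HYW} is $\dot z=-R^TM^T\eps$,
where
\[
 M=s_D^2I-s_D\,b\,r^T(D+D^T)+s_N\,b\,b^TD .
\]
By the quotient rule, $M=s_D^2\,\partial\eps/\partial r$. For more agents,
\cite{HYW} extends $r$ to a vector $\hat r$ by adding the pairs of agents at
graph distance two, so that $q$ becomes linear in $\hat r$. The gain there is
$\hat M=s_D^2\,\partial\eps/\partial\hat r$ and the input is
$-(\partial\hat r/\partial z)^T\hat M^T\eps$. By the chain rule, the closed loop
is in both cases
\begin{equation}\label{eq:law}
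 \dot z=-s_D^2\,\nabla V(z).
\end{equation}

Let a prime denote the derivative in any direction. Differentiating
\eqref{eq:orth} gives $s_Ds'=q^Tr'+\eps^Tq'$. Since $V'=\eps^T(r'-s'b)$, we
obtain
\begin{equation}\label{eq:key}
 V'=\eps^Tr'-\frac{\eps^Tb}{s_D}\,\bigl(q^Tr'+\eps^Tq'\bigr).
\end{equation}

\section{Convergence under the time-varying scale}

We call \eqref{eq:law} \emph{exponentially stable} if for each candidate $z^*$
there are $C,\lambda>0$ with the following property. Every solution that starts
close enough to $z^*$ exists for all $t\ge0$, has a limit $z_f$ with
$r(z_f)=s_fb$ for some $s_f>0$, and satisfies
\begin{equation}\label{eq:exp}
 \|\eps(t)\|\le e^{-\lambda t}\|\eps(0)\|,\qquad
 \|z(t)-z_f\|\le Ce^{-\lambda t}\|\eps(0)\| .
\end{equation}
Since $\|\eps(0)\|=O(\|z(0)-z^*\|)$, this includes Lyapunov stability of $z^*$.

\subsection{Three agents}

\begin{thm}\label{thm:three}
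Let $n=3$ and let $z_d$ be non-collinear. Then \eqref{eq:law} is exponentially
stable. Every solution with non-collinear initial position exists for all
$t\ge0$ and converges exponentially, with constants depending on that position,
to a realization with $r=s_fb$ and $s_f>0$.
\end{thm}

Two lemmas precede the proof. The first takes $r'=\eps$ in \eqref{eq:key} and
holds for any number of agents. The second takes $r'=b$.

\begin{lem}\label{lem:local}
Under Assumption~\ref{as:rank}, the system \eqref{eq:law} is exponentially
stable for every $n\ge3$.
\end{lem}

\begin{proof}
At a point near a candidate $z^*$, differentiate in the direction
$\xi=R^TK^{-1}\eps$. Then $r'=R\xi=\eps$, while $\xi$ and $q'$ are
$O(\|\eps\|)$. By \eqref{eq:key} and \eqref{eq:orth},
\[
 \xi^T\nabla V=\|\eps\|^2-\frac{(\eps^Tb)(\eps^Tq')}{s_D}
 =\|\eps\|^2+O(\|\eps\|^3).
\]
As $\eps(z^*)=0$, it follows that $\|\nabla V\|\ge c\|\eps\|$, with $c>0$, on a
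small closed ball $B$ about $z^*$. We may take $s$ and $s_D$ to be positive on
$B$. Also $\nabla V=(\partial\eps/\partial z)^T\eps=O(\|\eps\|)$. Hence there
are $\lambda,c_1>0$ such that, in $B$,
\[
 \dot V=-s_D^2\|\nabla V\|^2\le-2\lambda V,\qquad \|\dot z\|\le c_1\|\eps\| .
\]
While a solution stays in $B$, it therefore satisfies
$\|\eps(t)\|\le e^{-\lambda t}\|\eps(0)\|$ and travels a distance of at most
$c_1\|\eps(0)\|/\lambda$. If $z(0)$ is close enough to $z^*$, this is less than
the distance from $z(0)$ to the boundary of $B$, so the solution never leaves
$B$. Integrating $\|\dot z\|$ over $[t,\infty)$ gives a limit $z_f\in B$ and
\eqref{eq:exp}. Finally, $\eps(z_f)=0$ and $s_f=s(z_f)>0$.
\end{proof}

Multiplying $b$ by a positive constant leaves $\eps$ unchanged and only rescales
time in \eqref{eq:law}. For the rest of this subsection we therefore take $n=3$
and $[b]=1$. Since $q=Dr$, we can regard $V$ as a function of $r$, homogeneous
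of degree two. Let $w$ be its gradient with respect to $r$. Euler's identity
gives
\begin{equation}\label{eq:euler}
 w^Tr=\|\eps\|^2 .
\end{equation}

\begin{lem}\label{lem:b}
Every triangle with $r\ne0$ satisfies $[r]\,w^Tb\le\frac16\|\eps\|^2$.
\end{lem}

\begin{proof}
By homogeneity we may assume $[r]=1$. From \eqref{eq:K} and \eqref{eq:norms},
\[
 s_D=4r^Tb+\|b\|^2-1=2\|r+b\|^2-2\|r\|^2-\|b\|^2-1
 \ge\tfrac83-1-\tfrac12-1=\tfrac16 .
\]
The vector $Db$ is the value of $Kb$ at $r=b$. Thus $Db=3b-\alpha\one$, where
$\alpha=1-2\|b\|^2\in(0,\frac13]$. Put $g=\eps^Tb$, and take $r'=b$, $q'=Db$ in
\eqref{eq:key}. This gives
\[
 s_D\,w^Tb=-g\,\eps^TDb=g\bigl(\alpha[\eps]-3g\bigr)
 \le\frac{\alpha^2[\eps]^2}{12}\le\frac{\|\eps\|^2}{36}.
\]
Dividing by $s_D\ge\frac16$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Stability is Lemma~\ref{lem:local}. Consider a solution with non-collinear
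initial position, on its maximal interval of existence. By \eqref{eq:law},
$\dot r=-s_D^2Kw$. So $K\one=6r$ and \eqref{eq:euler} give
\begin{equation}\label{eq:size}
 \frac{d}{dt}[r]=-6s_D^2\|\eps\|^2 .
\end{equation}
We show that $[r]$ stays away from zero. For any $y\in\mathbb R^3$, substituting
\eqref{eq:K} into $\langle Kw,y\rangle=6[y]\,w^Tr-2y^TKw$ yields
\begin{equation}\label{eq:pair}
 \langle\dot r,y\rangle
 =-2s_D^2\bigl([w]\langle r,y\rangle+[y]\,w^Tr-[r]\,w^Ty\bigr).
\end{equation}
With $y=r$ this reads
$\frac d{dt}\langle r,r\rangle=-4s_D^2[w]\langle r,r\rangle$. Hence
$a=\sqrt{\langle r,r\rangle}$ stays positive and $\dot a=-2s_D^2[w]a$. Define
\[
 P=\langle r,b\rangle/a .
\]
We have $P\ge0$, since $2r^Tb\le[r]$ by \eqref{eq:norms}. Differentiate $P$,
using \eqref{eq:pair} with $y=b$. The terms containing $[w]$ cancel. By
\eqref{eq:euler}, Lemma~\ref{lem:b}, the bound $a\le[r]$ and \eqref{eq:size},
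\[
 \dot P=-\frac{2s_D^2}{a}\bigl(w^Tr-[r]\,w^Tb\bigr)
 \le-\frac{s_D^2\|\eps\|^2}{[r]}=\frac16\,\frac{d}{dt}\log[r].
\]
Integrating, we obtain
\begin{equation}\label{eq:bounds}
 e^{-6P(0)}[r(0)]\le[r(t)]\le[r(0)].
\end{equation}

The centroid does not move, because $V$ is invariant under translations. By
\eqref{eq:bounds}, the solution thus stays in a compact set on which $r\ne0$.
So it exists for all $t\ge0$, and $s_D^2$ is bounded away from zero along it.
Now \eqref{eq:size} gives $\int_0^\infty\|\eps\|^2dt<\infty$. Consequently
$z(t_k)\to z^*$ along some sequence of times, where $\eps(z^*)=0$ and
$r(z^*)\ne0$. The sides of $z^*$ are proportional to those of $z_d$, so $z^*$ is
a candidate. Apply Lemma~\ref{lem:local} from time $t_k$, with $k$ large.
\end{proof}

\begin{rem}
Since $[r(t)]\to s_f$, the bounds \eqref{eq:bounds} also hold for the final
scale. In geometric terms $P=\sum_i b_i\cot\theta_i$, where $\theta_i$ is the
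angle of the current triangle opposite edge $i$.
\end{rem}

\subsection{Multiple agents}

With more agents, the edge lengths need not determine the shape. As in
\cite[Remark 4.1 and Theorem 5.3]{HYW}, the initial position is therefore taken
near a candidate $z^*$, in the set
\[
 \Omega_\sigma(z^*)=\Bigl\{z:\ \sum_{l<m}
 \bigl(\tfrac12\|z_l-z_m\|^2-\tfrac12\|z^*_l-z^*_m\|^2\bigr)^2<\sigma\Bigr\}.
\]

\begin{thm}\label{thm:multi}
Under Assumption~\ref{as:rank}, the system \eqref{eq:law} is exponentially
stable. For each candidate $z^*$ there is $\sigma>0$ such that every solution
starting in $\Omega_\sigma(z^*)$ satisfies \eqref{eq:exp}, and its limit $z_f$
is similar to $z_d$.
\end{thm}

\begin{proof}
A sequence of centered realizations whose pairwise distances tend to those of
$z^*$ is bounded, and all its accumulation points are congruent to $z^*$. Hence,
for small $\sigma$, an isometry of the plane brings $z(0)$ as close to $z^*$ as
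we wish. The law \eqref{eq:law} commutes with isometries, so
Lemma~\ref{lem:local} applies, and $z_f$ is also close to $z^*$. The realization
$\sqrt{s(z^*)/s_f}\,z_f$ is then close to $z^*$ and has the same edge lengths.
By Lemma~\ref{lem:rigid} it is congruent to $z^*$.
\end{proof}

\begin{rem}\label{rem:scaling}
The right-hand side of \eqref{eq:law} is homogeneous of degree seven. So if
$z(t)$ is a solution and $\mu>0$, then $\mu z(\mu^6t)$ is a solution. In
particular, if $\sigma$ works for $z^*$, then $\mu^4\sigma$ works for $\mu z^*$.
\end{rem}

\begin{rem}\label{rem:sign}
The matrix displayed in \cite[(29)]{HYW} is $\bar D=D-8\operatorname{diag}(b)$.
This is a misprint: it contradicts the identity $\bar Dr=RR^Tb$ and the
inequality $s_D>0$, both of which are stated and used there. Indeed, with
$q=\bar Dr$ and $[b]=1$ one finds
\[
 s_D=-\sum_i r_i\bigl(8(b_i-\tfrac14)^2+\tfrac\alpha2\bigr)<0 .
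\]
Most of our proof does not depend on this sign. Lemma~\ref{lem:local} uses only
that $q$ is smooth and $s_D(z^*)\ne0$. So with the printed sign, it and
Theorem~\ref{thm:multi} hold for $n=3$, and for $n>3$ whenever the scale is
defined at $z^*$. Equation \eqref{eq:size} also remains valid, and gives
$0\ge\frac d{dt}[r]\ge-c[r]^4$ for a constant $c$. Thus three-agent solutions
exist for all $t\ge0$, and $[r]$ decreases to some $s_f\ge0$. If $s_f>0$, the
last paragraph of the proof of Theorem~\ref{thm:three} gives exponential
convergence. If $s_f=0$, then $r\to0$. Exponential stability and the
convergence $r\to s_fb$ therefore hold for either sign. For distant initial
triangles, we prove $s_f>0$, and with it the exponential rate, only for the
correct sign \eqref{eq:D}.
\end{rem}

\section{An example on cooperative performance}

Theorem 5.1 of \cite{HYW}, which is not needed for convergence, compares
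$J_v=\int_0^\infty L(z,s)\,dt$ with $J_c=\int_0^\infty L(z,s_c)\,dt$ for a
constant $s_c>0$. Its proof evaluates both integrals along one trajectory. In
that sense $J_v\le J_c$ follows at once from \eqref{eq:pyth}, for every $n$:
\[
 J_c=J_v+\int_0^\infty s_D(s-s_c)^2\,dt .
\]

The inequality can fail if each cost is evaluated along its own closed loop. Let
$z_0$ be a non-collinear triangle that is not a candidate. Start both systems at
$\mu z_0$, and take $s_c=\mu^2$. The constant-scale law $\dot z=-R^T(r-s_cb)$ is
the gradient flow of $\frac12\|r-s_cb\|^2$, so
\[
 J_c=\int_0^\infty\|\dot z\|^2dt\le\tfrac12\mu^4\|r(z_0)-b\|^2 .
\]
On the other hand, $L(z,s)$ is homogeneous of degree six in $z$ and positive at
$z_0$. By Remark~\ref{rem:scaling}, $J_v$ is positive and independent of $\mu$.
Hence $J_v>J_c$ for small $\mu$.

\section{Conclusions and future work}

Convergence under the cost-minimizing scale was derived from the derivative of
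the relation $q^T\eps=0$. One direction gave local exponential stability at every
minimally and infinitesimally rigid planar shape. Another gave exponential
convergence of all non-collinear triangles, together with bounds on the final
scale. For $n>3$ the result is local, as it is in \cite{HYW}. An analogue of $P$
for larger graphs might give explicit regions of attraction.

\begin{thebibliography}{99}

\bibitem{Krick}
Krick L, Broucke ME, Francis BA. Stabilisation of infinitesimally rigid
formations of multi-robot networks. \emph{International Journal of Control}
2009; \textbf{82}:423--439.

\bibitem{Sun}
Sun Z, Mou S, Anderson BDO, Cao M. Exponential stability for formation control
systems with generalized controllers: a unified approach. \emph{Systems \&
Control Letters} 2016; \textbf{93}:50--57.

\bibitem{Theran}
Theran L, Zelazo D, Dewar S, Schulze B. Formation control from the generic
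combinatorial viewpoint: edge dynamics and directed sensing. arXiv:2609.13423,
2026.

\bibitem{Cao}
Cao M, Morse AS, Yu C, Anderson BDO, Dasgupta S. Controlling a triangular
formation of mobile autonomous agents. \emph{Proceedings of the 46th IEEE
Conference on Decision and Control}, 2007; 3603--3608.

\bibitem{Kwon}
Kwon SH, Ahn HS. Generalized weak rigidity: theory, and local and global
convergence of formations. arXiv:1809.02562, 2018.

\bibitem{CaoXie}
Cao K, Xie L. Element-based formation control: a unified perspective from
continuum mechanics. arXiv:2604.04027, 2026.

\bibitem{HYW}
Huang H, Yu C, Wu Q. Control of multi-agent formations with only shape
constraints. arXiv:1102.0033, 2011.

\bibitem{HYWj}
Huang H, Yu C, Wu Q. Autonomous scale control of multiagent formations with only
shape constraints. \emph{International Journal of Robust and Nonlinear Control},
published online 2012.

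\bibitem{Polyak}
Polyak BT. Gradient methods for the minimisation of functionals. \emph{USSR
Computational Mathematics and Mathematical Physics} 1963; \textbf{3}:864--878.

\bibitem{Loj}
\L ojasiewicz S. Une propri\'et\'e topologique des sous-ensembles analytiques
r\'eels. \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, Paris, 1963;
87--89.

\bibitem{Pedoe}
Pedoe D. An inequality for two triangles. \emph{Proceedings of the Cambridge
Philosophical Society} 1942; \textbf{38}:397--398.

\bibitem{AR}
Asimow L, Roth B. The rigidity of graphs. \emph{Transactions of the American
Mathematical Society} 1978; \textbf{245}:279--289.

\end{thebibliography}

\end{document}
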